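# Global Complexity of Block-Constrained Tensor Factorization and Applications to Wasserstein CP-dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider low-rank CP factorization under a convex loss and block-wise constraints. We show that a branching method made of proximal block updates reaches a globally near-optimal point at polylogarithmic depth, with an error proportional to the residual of the optimal solution. As an application, we solve the Wasserstein CP-dictionary learning problem of Kwon and Lyu to value $(1+\varepsilon)\mathrm{OPT}+\delta$ in quasi-polynomial time. This holds for arbitrary data, any number of modes and arbitrary metrics on the modes, without increasing the number $r$ of atoms. When the atoms need not be product distributions, we obtain polynomial time over every finite metric space, for fixed $r$ and $\varepsilon$ and for $\delta$ an inverse-polynomial fraction of the diameter. The best earlier guarantee we know for low-rank approximation in Wasserstein distance is a polylogarithmic factor, for matrices and without nonnegativity. We also prove that the CP problem over general metrics requires quasi-polynomial time under the exponential time hypothesis.

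## 1. Introduction

Let $\boldsymbol\Theta=\Theta^{(1)}\times\dots\times\Theta^{(m)}$ be a product of convex sets of matrices $\Theta^{(j)}\subseteq\mathbb R^{I_j\times r}$, and let $\Phi$ be a convex loss on tensors. We study the problem

$$
\min_{\theta\in\boldsymbol\Theta} f(\theta):=\Phi([\![\theta]\!]),\qquad [\![\theta]\!]:=\sum_{k=1}^r\bigotimes_{j=1}^m\theta^{(j)}[:,k].\tag{1}
$$

It is convex in each block but not jointly convex. A standard method is block coordinate descent with proximal regularization (BCD-PR). Kwon & Lyu (2023) bound the number of iterations that BCD-PR needs to approach stationarity for smooth objectives. Their motivating application is *Wasserstein CP-dictionary learning* (WCPDL), which asks for $r$ product distributions whose mixtures approximate $N$ given joint distributions in Wasserstein distance. With unrestricted atoms, this is *Wasserstein dictionary learning* (dWDL), studied by Sandler & Lindenbaum (2011) and Rolet et al. (2016). Afshar et al. (2021) consider a related tensor model, and Çelik et al. (2021) study the case $r=N=1$ algebraically.

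Local guarantees do not control the quality of the dictionary. For example, take point masses at $1,2,L,2L$ as data, point masses at $1,2,L$ as atoms, and code each datum by its nearest atom. For the unregularized Wasserstein loss this is a fixed point of BCD-PR with value $L$, while the optimum is at most $1$. We ask whether a dictionary nearly as good as the best one can be computed.

Song et al. (2017) approximate the best rank-$r$ matrix under a sum of earth mover distances within a factor $\mathrm{poly}(r)\log^2 n$, where $n$ is the size of the input. They note that they do not obtain a nonnegative factorization. Exact nonnegative matrix factorization is tractable at fixed rank (Arora et al., 2012). Factors of $1+\varepsilon$ are known for entrywise $\ell_p$ losses on matrices (Ban et al., 2019; Anderson et al., 2026) and for the Frobenius loss on tensors (Song et al., 2019). Those losses are sums over entries, whereas transport couples all entries of a distribution. Sampling and de Finetti arguments optimize over product distributions in quasi-polynomial time (Brandão & Harrow, 2013; Aaronson et al., 2014). Their error is additive, so it is uninformative when the model fits the data well.

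**Contribution.** We give a branching method for (1) in which every step solves one convex proximal problem in one block. We establish the following.

- Some branch reaches a globally near-optimal point, with an error that is an $\varepsilon$-fraction of the residual of the optimal solution, up to an additive tolerance.
- The length of this branch is polynomial in $m$, $r$, $1/\varepsilon$ and the logarithms of the size and the tolerance.
- No smoothness, incoherence, separability or initialization condition is needed.

The method compares the current iterate with an unknown optimum by exchanging one block at a time. If the iterate is suboptimal, a single tensor fiber certifies it. That fiber depends on the other blocks through only $r$ numbers, which we can guess. Two obstacles have to be overcome: the intermediate points of the exchange may fit the data badly even if both endpoints fit well, and the factors may be arbitrarily ill-conditioned. Lemmas A.1 and A.2 handle these in turn.

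**Application to Wasserstein CP-dictionary learning.** Our main results concern the two problems above.

- WCPDL has a quasi-polynomial-time approximation scheme, with a corresponding guarantee under entropic regularization (Theorem 4.1(i)).
- Unregularized dWDL has a polynomial-time approximation scheme for every fixed $r$ (Theorem 5.1(i)).
- Under standard hypotheses, the first scheme cannot be made polynomial for general metrics, and the second cannot be made fully polynomial (Theorems 4.1(ii) and 5.1(ii)).

We borrow several tools. Guessing one violated constraint at a time follows the core-set method of Bădoiu et al. (2002). Our count of such constraints is a variant of the $p$-norm perceptron bound (Grove et al., 2001). Determinant doubling comes from Awerbuch & Kleinberg (2004), and maximum-volume columns were used for low-rank approximation by Chierichetti et al. (2017). The comparison of transport with a multiscale $\ell_1$ norm is due to Charikar (2002) and Indyk & Thaper (2003). In our argument its distortion affects only the running time, not the approximation factor.

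## 2. Preliminaries

Norms $\|\cdot\|_p$ are entrywise, and $\operatorname{sgn}0:=1$. A *mode-$j$ fiber* of a tensor is a vector obtained by fixing all indices except the $j$th. Throughout, $\varepsilon,\delta\in(0,1/2]$. Inputs are rational, and running times omit a factor polynomial in the bit length of the input. Randomized algorithms succeed with probability at least $2/3$.

A *$\zeta$-minimizer* is a feasible point whose value is within $\zeta$ of the minimum. Our sub-problems minimize explicit convex functions over rational polytopes, so the ellipsoid method finds $\zeta$-minimizers in polynomial time (Grötschel et al., 1988).

Write $\Sigma_\Omega$ for the distributions on a finite set $\Omega$, and $\Sigma_r:=\Sigma_{[r]}$. A superscript, as in $\Sigma_r^N$, gives the number of columns. For a metric $M$ on $\Omega$ and $\gamma\ge0$, let

$$
W_\gamma(X,Y):=\min_\pi\ \langle M,\pi\rangle+\gamma\langle\pi,\ln\pi\rangle,
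$$

where $\pi$ ranges over couplings of $X,Y\in\Sigma_\Omega$. Thus $W_0$ is the Wasserstein distance. We let $\Delta\ge2$ be an upper bound on the diameter of $M$.

The *randomized exponential time hypothesis* (ETH) states that no randomized algorithm decides 3SAT instances of size $\nu$ in time $2^{o(\nu)}$.

## 3. Statement of the results

Let $n:=I_1\cdots I_m\ge3$, and fix a data tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_m}$. We measure residuals at $S$ scales. For each scale $s$ and mode $j$, let $A_s^{(j)}$ be a matrix with $I_j$ columns and at most $I_j$ rows. Put

$$
A_s:=A_s^{(1)}\otimes\dots\otimes A_s^{(m)},\qquad AZ:=(A_sZ)_s,\qquad \|Z\|_A:=\|AZ\|_1 .
$$

**Assumption 3.1.** For some $R\ge1$, each $\Theta^{(j)}$ is a nonempty polytope in $[-R,R]^{I_j\times r}$ given by linear inequalities, and the entries of each $A_s^{(j)}$ lie in $[-R,R]$.

**Assumption 3.2.** Given $\theta\in\boldsymbol\Theta$, an oracle returns $\xi=(\xi_s)_s$ with $\|\xi\|_\infty\le1$ such that

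$$
f(\theta)-f(\theta')\le\big\langle\xi,\,A([\![\theta]\!]-[\![\theta']\!])\big\rangle+\delta\qquad\text{for all }\theta'\in\boldsymbol\Theta .
$$

Such a $\xi$ exists whenever $\Phi$ is convex and $1$-Lipschitz for $\|\cdot\|_A$. The algorithm uses the parameters

$$
\eta:=\frac{\varepsilon}{48m},\quad B:=\Big\lceil\frac{2rSnR}{\eta\delta}\Big\rceil^{2m+2},\quad p:=1+\frac1{\ln n},\quad \zeta:=\frac{\eta^2}{960\,r\ln n},
$$

$$
T:=\big\lceil m\,(3Sr\log_2B+1)(960\,Sr^2\eta^{-2}\ln n+1)\big\rceil .
$$

To *round* a vector means to round its entries toward zero to multiples of $1/B$.

> **Algorithm 1** (Branching block-proximal method)
>
> 1. A *node* stores a polytope $C^{(j)}$ for each $j$. For each $(j,s)$ it stores a basis $(v^{(j)}_{s,l})_{l\le r}$ of $\mathbb R^r$ and centers $(y^{(j)}_{s,l})_{l\le r}$. Block $\theta^{(j)}$ of its iterate is a $\zeta$-minimizer over $C^{(j)}$ of
> $$\psi_j(U):=\sum_{s,l}\big\|A_s^{(j)}Uv^{(j)}_{s,l}-y^{(j)}_{s,l}\big\|_p^2 .$$
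> At the root, $C^{(j)}=\Theta^{(j)}$, each basis is the standard basis divided by $B$, and all centers are zero.
>
> 2. At a node, call the oracle at $\theta$ to obtain $\xi$. A *move* is a tuple $(j,s,v,g)$, where $v\in B^{-1}\mathbb Z^r\cap[-B,B]^r$ and $g$ is either
>    - a rounded mode-$j$ fiber of $\xi_s$, or
>    - $\operatorname{sgn}(A_s^{(j)}\theta^{(j)}u-x)$ for some $u\in\mathbb R^r$ and some mode-$j$ fiber $x$ of $A_s\mathcal X$.
>
> 3. Each move creates a child. Write $v=\sum_lc_lv^{(j)}_{s,l}$.
>    - *(Recenter)* If some $|c_l|>2$, then for one such $l$ replace $v^{(j)}_{s,l}$ by $v$, and replace $y^{(j)}_{s,l}$ by the rounding of $A_s^{(j)}\theta^{(j)}v$.
>    - *(Cut)* Otherwise let $b:=\langle g,A_s^{(j)}\theta^{(j)}v\rangle$, and let $t$ be the multiple of $\eta/2$ in $(b-\eta,\,b-\eta/2]$. Add the constraint $\langle g,A_s^{(j)}Uv\rangle\le t$ to $C^{(j)}$.
>
>    Recompute $\theta^{(j)}$ and keep the other blocks. Discard the child if $C^{(j)}$ is empty.
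>
> 4. Output the iterates of all nodes of depth at most $T$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\ell:=\log(mrSnR/(\varepsilon\delta))$.*

**(i)** *(Global near-optimality) For every $\theta_*\in\boldsymbol\Theta$, some node of depth at most $T=O(m^4r^3S^2\varepsilon^{-2}\ell^2)$ has an iterate $\theta\in\boldsymbol\Theta$ with*

$$
f(\theta)\le f(\theta_*)+\varepsilon\,\big\|[\![\theta_*]\!]-\mathcal X\big\|_A+2\delta .
$$

**(ii)** *(Worst-case complexity) The running time of Algorithm 1 and its number of oracle calls are $\exp(O(m^5r^4S^2\varepsilon^{-2}\ell^3))$.*

The proof is in Appendix A. For a first example, take $S=1$, $A=\mathrm{Id}$ and $f(\theta)=\|[\![\theta]\!]-\mathcal X\|_1$. Theorem 3.3 then gives a deterministic quasi-polynomial scheme for entrywise $\ell_1$ CP approximation of any order, under any bounded polyhedral block constraints.

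## 4. Application to Wasserstein CP-dictionary learning

Let $\Omega=[I_1]\times\dots\times[I_d]$ with all $I_j\ge2$. Let $M_j$ be any metric on $[I_j]$, scaled so that nonzero distances are at least $1$, and set

$$
M(z,z'):=\Big(\sum_{j=1}^dM_j(z_j,z_j')^2\Big)^{1/2}.
$$

The *Euclidean grid* of Kwon & Lyu (2023) is the case $M_j(a,a')=|a-a'|$. Given $X_1,\dots,X_N\in\Sigma_\Omega$, WCPDL is the minimization of

$$
f_\gamma(\theta):=\sum_{i=1}^NW_\gamma\Big(X_i,\ \sum_{k=1}^r\Lambda[k,i]\bigotimes_{j=1}^dU^{(j)}[:,k]\Big)
$$

over $U^{(j)}\in\Sigma_{I_j}^r$ and $\Lambda\in\Sigma_r^N$. This is (1) with $m=d+1$ and $\theta=(U^{(1)},\dots,U^{(d)},\Lambda^{\mathsf T})$. The data tensor $\mathcal X=[X_1,\dots,X_N]$ has $n=N|\Omega|$ entries.

**Theorem 4.1.** *Let $\ell:=\log(rn\Delta(1+\gamma)/(\varepsilon\delta))$.*

**(i)** *(Approximation scheme) For every $\gamma\ge0$, a randomized algorithm with running time $\exp(O(r^4d^8\varepsilon^{-2}\ell^9))$ returns a feasible $\hat\theta$ with*

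$$
f_\gamma(\hat\theta)\le\min_\theta\{f_\gamma(\theta)+\varepsilon f_0(\theta)\}+\varepsilon\gamma N+\delta .
$$

*In particular, for $\gamma=0$,*

$$
f_0(\hat\theta)\le(1+\varepsilon)\min_\theta f_0(\theta)+\delta.\tag{2}
$$

*On the Euclidean grid the algorithm is deterministic.*

**(ii)** *(Lower bound) Assume randomized ETH. There are constants $\varepsilon,\delta>0$ such that, for every $c>0$, no randomized algorithm achieves (2) for all metrics $M_j$ in time $\exp(O((\log n)^{2-c}))$. This holds already for $r=N=1$, $d=2$ and $\Delta=9$.*

The proof is in Appendix B. Since $d\le\log_2n$, the time in (i) is quasi-polynomial for any number of modes. It remains so when $r$ and $1/\varepsilon$ are polylogarithmic and $\Delta(1+\gamma)/\delta$ is quasi-polynomial.

## 5. Polynomial-time guarantees for Wasserstein dictionary learning

Now let $(\Omega,M)$ be any finite metric space with $|\Omega|\ge2$. Unregularized dWDL is the problem

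$$
\mathrm{OPT}:=\min_{D\in\Sigma_\Omega^r,\ \Lambda\in\Sigma_r^N}\ \sum_{i=1}^NW_0(X_i,\,D\Lambda[:,i]).\tag{3}
$$

**Theorem 5.1.**

**(i)** *(Approximation scheme) The randomized Algorithm 2 returns a feasible point of (3) with value at most $(1+\varepsilon)\mathrm{OPT}+\delta$ in time*

$$
(rN\Delta/\delta)^{O(r^2)}\;|\Omega|^{O(r^3\varepsilon^{-2}\log(r/\varepsilon))}.
$$

**(ii)** *(Lower bound) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm achieves this guarantee in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$. This holds already for $r=2$ on the one-dimensional Euclidean grid.*

The proof is in Appendix C. To reach polynomial time, we put the proximal term on transport flows, which reduces the depth to $O(\log|\Omega|)$ for fixed $r,\varepsilon$. We also estimate each optimal residual within a factor $O(r)$, so that a random cut is correct with constant probability.

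We may assume that $M$ is rational. Indeed, rounding all distances up to multiples of $\delta/(4N)$ preserves the triangle inequality and changes the objective by at most $\delta/4$, which we absorb by halving $\delta$.

Let $E$ be the matrix with columns $(\mathbf e_a-\mathbf e_b)/M(a,b)$ for $a\ne b$ in $\Omega$. For vectors $Z$ with zero sum, define

$$
\|Z\|_W:=\min\{\|z\|_1:Ez=Z\}.
$$

The minimum-cost-flow formulation of transport gives $W_0(X,Y)=\|X-Y\|_W$. Set

$$
q:=|\Omega|^2,\quad \mu:=\frac{\varepsilon^2}{256r},\quad T':=\Big\lfloor\frac{60r\ln q}{\mu}\Big\rfloor+1,\quad h:=\frac\delta{2N},\quad Q:=\Big\lceil\frac{4rN\Delta}\delta\Big\rceil,
$$

$$
G:=\Sigma_r\cap Q^{-1}\mathbb Z^r,\qquad F(D):=\sum_i\min_{\lambda\in G}\|X_i-D\lambda\|_W,
$$

$$
\alpha^{-1}:=\frac{24r^2}{\varepsilon}\Big(1+\frac{1152r^2}\varepsilon\Big)^r\Big(1+\frac{96r}\varepsilon\Big).
$$

A *proximal point* of a convex set of tuples $(D,z_1,\dots,z_k)$ is a $\mu/(60\ln q)$-minimizer of $\sum_l\|z_l\|^2_{1+1/\ln q}$ over that set.

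> **Algorithm 2** (dWDL)
>
> Run steps 1–3 for every list of $1\le k\le r$ triples $(i_l,\bar\lambda_l,\bar w_l)\in[N]\times G\times(h\mathbb Z\cap(0,\Delta+h])$ in which the $\bar\lambda_l$ are linearly independent.
>
> 1. Let $v_l:=\bar\lambda_l/\bar w_l$ and $V:=\operatorname{span}(v_l)$. Let $c(\lambda)$ denote the coordinates of $\lambda\in V$ in this basis. Put
> $$C_0:=\{(D,z):\ D\in\Sigma_\Omega^r,\ \ Ez_l=Dv_l-X_{i_l}/\bar w_l,\ \ \|z_l\|_1\le1\text{ for all }l\}.$$
> Skip the list if $C_0$ is empty. Otherwise compute a proximal point $(D_0,z_0)$ of $C_0$.
>
> 2. For each $i$, define
> $$g_i(\lambda):=\|X_i-D_0\lambda\|_W+2\|c(\lambda)\|_1+h,\quad \hat w_i:=\min_{G\cap V}g_i,\quad \tau_i:=\frac{\varepsilon\hat w_i}{48r}.$$
> Let $L_i$ be a maximal $\tau_i$-separated subset of $\{\lambda\in G\cap V:g_i(\lambda)\le6r\hat w_i\}$. Here differences of codes are measured in the norm $\|u\|_\circ:=\|D_0u\|_W+2\|c(u)\|_1$.
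>
> 3. Perform $\lceil2\alpha^{-T'}\rceil$ independent trials, each starting from $C_0$. In round $t=0,\dots,T'-1$ of a trial:
>    - draw $i$ with probability proportional to $\hat w_i$, then $\lambda$ uniformly from $L_i$, and $a$ uniformly from $\tau_i\mathbb Z\cap[0,2\hat w_i]$;
>    - set $C_{t+1}:=C_t\cap\{\|X_i-D\lambda\|_W\le a\}$, and end the trial if this set is empty;
>    - compute a proximal point $(D_{t+1},z_{t+1})$ of $C_{t+1}$.
>
> Return the computed dictionary with the least value of $F$, together with its best codes in $G$.

## 6. Conclusion

Both Wasserstein dictionary problems can be solved to near-global optimality on arbitrary data. At fixed rank and accuracy, and over general metrics, the product constraint on the atoms separates polynomial from quasi-polynomial time under ETH.

The exponents are large, and we do not propose these algorithms as practical replacements for BCD-PR. Our guarantees retain the additive tolerance $\delta$, and the polynomial-time result covers only $\gamma=0$. The powers of $\log n$ in the two parts of Theorem 4.1 do not match. Its lower bound uses metrics other than the line, so we leave open whether WCPDL on the Euclidean grid has a polynomial-time scheme for every fixed rank.

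## A. Proof of Theorem 3.3

Fix $\theta_*\in\boldsymbol\Theta$ and put $\rho:=\|[\![\theta_*]\!]-\mathcal X\|_A+\delta$. Call a move $(j,s,v,g)$ at a node with iterate $\theta$ *valid* if

$$
e:=A_s^{(j)}(\theta^{(j)}-\theta_*^{(j)})v\quad\text{satisfies}\quad\|e\|_1\le\tfrac12\ \text{ and }\ \langle g,e\rangle\ge\eta .
$$

**Lemma A.1** (Existence of a valid move). *If $f(\theta)>f(\theta_*)+\varepsilon\rho+\delta$, then the node has a valid move.*

*Proof.* For $0\le j\le m$, define

$$
H_j:=[\![\theta^{(1)},\dots,\theta^{(j)},\theta_*^{(j+1)},\dots,\theta_*^{(m)}]\!],\qquad\rho_j:=\|H_j-\mathcal X\|_A .
$$

For $j\ge1$, let $Z_j:=A(H_j-H_{j-1})$, so that $\|Z_j\|_1\le\rho_j+\rho_{j-1}$. We claim that

$$
\langle\omega,Z_j\rangle\ge8\eta\,(\|Z_j\|_1+\delta)\tag{4}
$$

for some $j$ and some $\omega\in\{\xi,\ \operatorname{sgn}A(H_j-\mathcal X)\}$. Recall that $8\eta=\varepsilon/(6m)$.

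*Case 1: $\rho_j\le(1+j/m)\rho$ for all $j$.* Then $\|Z_j\|_1+\delta\le5\rho$ for all $j$. Assumption 3.2 with $\theta'=\theta_*$ gives $\sum_j\langle\xi,Z_j\rangle>\varepsilon\rho$. Some term therefore exceeds $\varepsilon\rho/m$, and (4) holds with $\omega=\xi$.

*Case 2: otherwise.* Let $j$ be the least index with $\rho_j>(1+j/m)\rho$. Then $j\ge1$, $\rho_{j-1}\le2\rho$ and $\rho_j-\rho_{j-1}>\rho/m$. For $\omega=\operatorname{sgn}A(H_j-\mathcal X)$ we have $\langle\omega,Z_j\rangle\ge\rho_j-\rho_{j-1}$. Moreover,

$$
\|Z_j\|_1+\delta\le(\rho_j-\rho_{j-1})+5\rho\le6m(\rho_j-\rho_{j-1}).
$$

This proves (4).

We now pass to one fiber. A mode-$j$ fiber is indexed by a scale $s$ and row indices $(b_i)_{i\ne j}$. The corresponding fibers of $A_sH_j$ and $A_sH_{j-1}$ are $A_s^{(j)}\theta^{(j)}u$ and $A_s^{(j)}\theta_*^{(j)}u$, with the same vector $u\in\mathbb R^r$ given by

$$
u_k=\prod_{i<j}(A_s^{(i)}\theta^{(i)})[b_i,k]\ \prod_{i>j}(A_s^{(i)}\theta_*^{(i)})[b_i,k].
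$$

Note that $\|u\|_\infty\le(nR^2)^{m-1}$. There are at most $Sn$ fibers. By (4), some fiber $e_0=A_s^{(j)}(\theta^{(j)}-\theta_*^{(j)})u$ of $Z_j$ and the corresponding fiber $g_0$ of $\omega$ satisfy

$$
\langle g_0,e_0\rangle\ge8\eta\Big(\|e_0\|_1+\frac\delta{Sn}\Big).
$$

In particular $\|e_0\|_1\ge8\eta\delta/(Sn)$, so $v_0:=u/(4\|e_0\|_1)$ lies in $[-B,B]^r$.

Let $v$ and $g$ be the roundings of $v_0$ and $g_0$. Then $(j,s,v,g)$ is a move, of the first kind in Case 1 and of the second kind in Case 2. Its vector $e$ satisfies

$$
\Big\|e-\frac{e_0}{4\|e_0\|_1}\Big\|_1\le\frac{2rn^2R^2}B\le\frac\eta2 .
$$

Hence $\|e\|_1\le1/2$ and $\langle g,e\rangle\ge2\eta-1/(4B)-\eta/2\ge\eta$. ∎

**Lemma A.2** (Valid paths are short). *Along any sequence of valid moves from the root, no child is discarded. Every such sequence has length at most $T$.*

*Proof.* We first check that valid moves preserve the conditions

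$$
\theta_*^{(j)}\in C^{(j)},\qquad\big\|A_s^{(j)}\theta_*^{(j)}v^{(j)}_{s,l}-y^{(j)}_{s,l}\big\|_1\le1\qquad\text{for all }j,s,l.\tag{5}
$$

They hold at the root because $n^2R^2\le B$. After a recentering, the new term is at most $\|e\|_1+n/B\le1$. After a cut, $\langle g,A_s^{(j)}\theta_*^{(j)}v\rangle\le b-\eta<t$. So (5) persists, and no polytope becomes empty.

Next we count recenterings. The determinant of the basis for $(j,s)$ starts at $B^{-r}$. Each recentering multiplies its absolute value by $|c_l|>2$. By Hadamard's inequality that value never exceeds $(\sqrt rB)^r\le B^{2r}$. Block $j$ is therefore recentered at most $3Sr\log_2B$ times.

Finally, consider a stretch of the sequence containing no recentering of block $j$. During it, $\psi_j$ is fixed and the sets $C^{(j)}$ decrease. Suppose that a cut changes this block from $U$ to $U'$. Since $U'$ satisfies the new constraint and all $|c_l|\le2$,

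$$
\frac\eta2\le\big\langle g,A_s^{(j)}(U-U')v\big\rangle\le2\sum_l\big\|A_s^{(j)}(U-U')v^{(j)}_{s,l}\big\|_1 .
$$

By Cauchy–Schwarz, the squares of the $r$ norms on the right sum to at least $\eta^2/(16r)$. By (5), Lemma D.1 applies with $K=Sr$, $q=n$ and $\mu=\eta^2/(16r)$. The stretch thus contains at most $960Sr^2\eta^{-2}\ln n$ cuts of block $j$. Summing over stretches and blocks gives the bound $T$. ∎

**Proof of Theorem 3.3.** Follow valid moves from the root for as long as one exists. By Lemma A.2 this stops at depth at most $T$. By Lemma A.1 the last iterate satisfies $f(\theta)\le f(\theta_*)+\varepsilon\rho+\delta$, which proves (i).

For (ii), a family of at most $n$ affine functions on $\mathbb R^r$ has $n^{O(r)}$ sign vectors. They can be listed by adding one function at a time and testing feasibility by linear programming. Each node therefore has $B^{O(r)}=\exp(O(rm\ell))$ children, and the tree has $\exp(O(rm\ell T))$ nodes. All bases, centers and cuts are specified by rounded data, so their bit lengths do not grow with the depth. Each node costs one oracle call and one convex program of size polynomial in $T$ and the input length. ∎

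## B. Proof of Theorem 4.1

### B.1. The approximation scheme

**Partitions.** Let $J:=\lceil\log_2\Delta\rceil$. For each mode $j\le d$ we build partitions of $[I_j]$ at levels $0,\dots,J$. Level $0$ consists of singletons, and level $J$ has one cell. For $0<s<J$, sample a partition by Lemma D.2 with $t=2^s$. Then replace each level $s$ by the common refinement of levels $s,\dots,J$.

The resulting partitions are nested, and cells at level $s$ have diameter at most $2^s$. By a union bound and a geometric sum, level $s$ separates $a$ from $a'$ with probability at most $\beta M_j(a,a')/2^s$, where $1\le\beta=O(\log n)$.

On the Euclidean grid, for $s<J$ we use instead the level sets of $a\mapsto\lfloor(a+u)/2^s\rfloor$. A single uniform shift $u\in[2^J]$ serves all modes, and the same properties hold with $\beta=1$.

Let $P_s^{(j)}$ be the matrix that sums over the level-$s$ cells of mode $j$, and let $P_s:=\bigotimes_{j\le d}P_s^{(j)}$. Put $\delta':=\delta/4$ and $\sigma:=\delta'/(4(1+\gamma)n)$. We use the $S=J+1$ scales

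$$
A_s:=d\,2^{s+1}P_s\otimes\mathrm{Id}_N\quad(0\le s<J),\qquad A_J:=\gamma\lceil\ln(1/\sigma)\rceil\,\mathrm{Id}.
$$

Absorb the scalar weights into the first mode. Assumption 3.1 then holds with $R$ equal to the largest weight.

**The oracle.** We verify Assumption 3.2 with tolerance $\delta'$. Write a coupling as $\pi(x,z)=Y(z)k(x\mid z)$ and dualize the constraint on its first marginal. This gives the standard formula (cf. Cuturi & Peyré, 2016)

$$
W_\gamma(X,Y)=\gamma\langle Y,\ln Y\rangle+\max_a\{\langle a,X\rangle+\langle\phi_a,Y\rangle\},\tag{6}
$$

$$
\phi_a(z):=-\gamma\ln\sum_{x\in\operatorname{supp}X}e^{(a(x)-M(x,z))/\gamma}.
$$

For $\gamma=0$, read $\phi_a(z)=\min_x\{M(x,z)-a(x)\}$. Every $\phi_a$ is $1$-Lipschitz.

For $\gamma=0$, (6) is a linear program. For $\gamma>0$, its optimality condition shows that $a-\gamma\ln X$ is $1$-Lipschitz on $\operatorname{supp}X$. Since adding a constant to $a$ does not change the objective, the concave maximization can be confined to an explicit box. In both cases we can compute a vector $a$ that is optimal within $\delta'/(4N)$.

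For any $Y'\in\Sigma_\Omega$, monotonicity of $\ln$ and the inequality $\ln t\le t-1$ give

$$
\langle Y,\ln Y\rangle\le\langle Y,\ln(Y+\sigma)\rangle,\qquad\langle Y',\ln Y'\rangle\ge\langle Y',\ln(Y+\sigma)\rangle-|\Omega|\sigma .
$$

Using the same $a$ in (6) to bound $W_\gamma(X,Y')$ from below, we obtain

$$
W_\gamma(X,Y)-W_\gamma(X,Y')\le\langle\phi_a+\gamma\ln(Y+\sigma),\,Y-Y'\rangle+\frac{\delta'}{2N}.\tag{7}
$$

Choose a representative in each product cell, and let $z^s$ represent the level-$s$ product cell containing $z$. Then

$$
\phi_a(z)=\phi_a(z^J)+\sum_{s<J}\big(\phi_a(z^s)-\phi_a(z^{s+1})\big).
$$

The first term is constant, so it pairs to zero with $Y-Y'$. The $s$th summand depends only on the level-$s$ cell of $z$, and its absolute value is at most $\sqrt d\,2^{s+1}$. Also $\|\ln(Y+\sigma)\|_\infty\le\ln(1/\sigma)$.

Summing (7) over the $N$ slices therefore yields Assumption 3.2 with error $\delta'/2$. The remaining $\delta'/2$ covers the approximation of $\xi$ by rationals.

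**The residual.** An optimal unregularized coupling and a union bound over the modes give

$$
\mathbb E\|P_s(X-Y)\|_1\le2\beta\sqrt d\,2^{-s}\,W_0(X,Y).
$$

Let $\theta_*$ minimize $f_\gamma+\varepsilon f_0$. This point does not depend on the partitions, so

$$
\mathbb E\big\|[\![\theta_*]\!]-\mathcal X\big\|_A\le4\beta d^{3/2}Jf_0(\theta_*)+2\gamma N\lceil\ln(1/\sigma)\rceil\le\kappa\,(f_0(\theta_*)+\gamma N)
$$

for an integer $\kappa=O(d^{3/2}\ell^2)$. By Markov's inequality, the norm is at most $3\kappa(f_0(\theta_*)+\gamma N)$ with probability at least $2/3$. On the grid we try all $2^J\le2\Delta$ shifts, and this bound holds for at least one of them.

Run Algorithm 1 with accuracy $\varepsilon/(3\kappa)$ and tolerance $\delta'$. By Theorem 3.3(i), some iterate has value at most

$$
f_\gamma(\theta_*)+\varepsilon f_0(\theta_*)+\varepsilon\gamma N+\delta/2 .
$$

Evaluate all iterates within $\delta/4$ and return the best. By Theorem 3.3(ii), the logarithm of the running time is $O(d^5r^4\ell^2\kappa^2\varepsilon^{-2}\ell^3)=O(r^4d^8\varepsilon^{-2}\ell^9)$. ∎

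### B.2. The lower bound

Take the game of Lemma D.3, built from a formula of size $\nu$. We first replace its equality test by a product of two signs, and then encode the signs as distances.

**Signs.** Let $\mathbb F$ be a field of characteristic two and size $2^{\widetilde O(\sqrt\nu)}$. Choose it large enough that the strings in the equality test can be identified with distinct nonzero elements of $\mathbb F$. We also require that $\tau:=(|\Gamma||\Gamma'|/|\mathbb F|)^{1/2}$ be below a small constant fixed later. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character.

For $\alpha=(a,u)\in\mathcal A:=\mathcal Q\times\mathbb F$ and $\beta=(b,u')\in\mathcal B:=\mathcal Q'\times\mathbb F$, put

$$
s_{\alpha\beta}(x):=\chi(uu'\,h_{ab}(x)),\qquad s'_{\alpha\beta}(y):=\chi(uu'\,h'_{ab}(y)).
$$

Fix answers $x_\alpha\in\Gamma$ and $y_\beta\in\Gamma'$. For uniform $\alpha,\beta$, write $s=s_{\alpha\beta}(x_\alpha)$ and $s'=s'_{\alpha\beta}(y_\beta)$. The average of $s$ over $u'$ vanishes unless $u=0$, and symmetrically for $s'$. Hence

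$$
\mathbb E s=\mathbb E s'=1/|\mathbb F|.\tag{8}
$$

If the formula is satisfiable, a perfect strategy gives $\mathbb E[ss']=1$. Otherwise we claim that every choice of answers satisfies

$$
\mathbb E[ss']\le1-\varepsilon_0+\tau.\tag{9}
$$

Fix $a,b$, and let $R_x:=\{u:x_{(a,u)}=x\}$ and $R'_y:=\{u':y_{(b,u')}=y\}$. On $R_x\times R'_y$ we have $ss'=\chi(tuu')$, where $t=h_{ab}(x)+h'_{ab}(y)$.

After averaging over $a,b$, the rectangles with $t=0$ contribute the winning probability of a randomized strategy. This is at most $1-\varepsilon_0$.

For $t\ne0$, the matrix $(\chi(tuu'))_{u,u'}$ has orthogonal rows. Its sum over the rectangle is therefore at most $(|R_x||R'_y||\mathbb F|)^{1/2}$ in absolute value, as in Chor & Goldreich (1988). Summing over $x,y$ by Cauchy–Schwarz and dividing by $|\mathbb F|^2$ gives at most $\tau$. This proves (9).

**The instance.** The first mode has one *cluster* for each $\alpha\in\mathcal A$. That cluster contains *answer points* $(\alpha,x)$ for $x\in\Gamma$ and *test points* $(\alpha,\beta)$ for $\beta\in\mathcal B$. Set

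$$
M_1\big((\alpha,\beta),(\alpha,x)\big):=\tfrac12\big(3+s_{\alpha\beta}(x)\big)\in\{1,2\}.
$$

All other distinct points of one cluster are at distance $2$, and points of different clusters are at distance $6$. This is a metric. Define the second mode symmetrically, using $s'$. Then $n=2^{\widetilde O(\sqrt\nu)}$, and the diameter of $M$ is less than $9$.

Let $X$ be uniform on the points $z_{\alpha\beta}:=((\alpha,\beta),(\beta,\alpha))$. Each product of two clusters contains exactly one of them.

**Its value.** Consider a product distribution $U\otimes U'$, with cluster masses $m_\alpha$ and $m'_\beta$. Let $U_\alpha$ and $U'_\beta$ be its conditional distributions on the clusters, chosen arbitrarily when the mass is zero. Put

$$
c_{\alpha\beta}:=\mathbb E_{z\sim U_\alpha\otimes U'_\beta}M(z,z_{\alpha\beta})\in[0,3].
$$

A coupling that moves mass $t$ between different products of clusters costs at least $\sum m_\alpha m'_\beta c_{\alpha\beta}+3t$. Moreover, $t$ is at least the total variation distance from $(m_\alpha m'_\beta)$ to the uniform distribution. Hence

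$$
W_0(X,U\otimes U')\ge\mathbb E_{\alpha,\beta}\,c_{\alpha\beta},
$$

with equality when the cluster masses are uniform. The right side is affine in each $U_\alpha$ and each $U'_\beta$. So $\min f_0$ is its minimum over choices of one point in each cluster.

Replacing a chosen test point $(\alpha,\beta_0)$ by an answer point can increase $c_{\alpha\beta}$ only for $\beta=\beta_0$, and then by at most $2$. Restricting both modes to answer points thus raises the minimum by at most $4/|\mathbb F|\le4\tau$.

For answer points, checking the four pairs of signs gives

$$
c_{\alpha\beta}=\tfrac12\sqrt{(3+s)^2+(3+s')^2}=c_0+c_1(s+s')-c_2\,ss',
$$

where $c_0=(2\sqrt5+3\sqrt2)/4$, $c_1=\sqrt2/4$ and $c_2=(2\sqrt5-3\sqrt2)/4>0$.

Let $c_*:=c_0+2c_1/|\mathbb F|-c_2$. By (8), a satisfiable formula gives $\min f_0\le c_*\le3$. By (8) and (9), an unsatisfiable formula gives

$$
\min f_0\ge c_*+c_2(\varepsilon_0-\tau)-4\tau\ge c_*+c_2\varepsilon_0/2
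$$

once $\tau$ is small enough. With $\varepsilon,\delta\le c_2\varepsilon_0/10$, evaluating any point that satisfies (2) distinguishes the two cases. Running time $\exp(O((\log n)^{2-c}))$ would then decide 3SAT in time $2^{o(\nu)}$. ∎

## C. Proof of Theorem 5.1

### C.1. The approximation scheme

Let $D_*$ minimize $F$, with value $F_*$ and best codes $\lambda_i\in G$. Put $\rho_i:=\|X_i-D_*\lambda_i\|_W$. Let $w_i$ be the least positive multiple of $h$ that is at least $\rho_i$, and let $w:=\sum_iw_i$.

Every code is within $\ell_1$-distance $r/Q$ of $G$, so $F_*\le\mathrm{OPT}+\delta/4$. Also $w\le F_*+\delta/2$. It therefore suffices to find a dictionary $D$ with

$$
F(D)\le F_*+\varepsilon w.\tag{10}
$$

**The correct list.** Among the vectors $\lambda_i/w_i$, choose a basis of their span with maximum volume. Consider the run of Algorithm 2 on the corresponding triples $(i_l,\lambda_{i_l},w_{i_l})$. By Cramer's rule,

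$$
\|c(\lambda_i)\|_\infty\le w_i\qquad\text{for all }i.\tag{11}
$$

Since $\rho_i\le w_i$, the set $C_0$ contains a point $(D_*,z_*)$. For $(D,z),(D',z')\in C_0$ and $\lambda\in V$, we have $(D-D')\lambda=E\sum_lc_l(\lambda)(z_l-z'_l)$. Hence

$$
\|(D-D')\lambda\|_W\le\sum_l|c_l(\lambda)|\,\|z_l-z'_l\|_1\le2\|c(\lambda)\|_1.\tag{12}
$$

**Weights and candidate codes.** For $\lambda\in G\cap V$, (12) and the optimality of $\lambda_i$ give

$$
g_i(\lambda)\ge\|X_i-D_*\lambda\|_W+h\ge\rho_i+h\ge w_i .
$$

By (11) and (12), $g_i(\lambda_i)\le\rho_i+4rw_i+h\le6rw_i$. Therefore

$$
w_i\le\hat w_i\le6rw_i,\qquad\tau_i\le\varepsilon w_i/8.\tag{13}
$$

The sublevel set in step 2 contains $\lambda_i$. Its diameter is at most $12r\hat w_i$, because $\|\lambda-\lambda'\|_\circ\le g_i(\lambda)+g_i(\lambda')$. The volume bound for separated sets in a normed space of dimension at most $r$ gives $|L_i|\le(1+1152r^2/\varepsilon)^r$.

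By maximality, some $\lambda_i'\in L_i$ has $\|\lambda_i-\lambda'_i\|_\circ\le\tau_i$. Using (11), and (12) with $D'=D_0$, we get

$$
\|c(\lambda'_i)\|_\infty\le2w_i,\qquad\|D(\lambda_i-\lambda_i')\|_W\le\tau_i\quad\text{for all }(D,z)\in C_0.\tag{14}
$$

Let $a_i$ be the least multiple of $\tau_i$ that is at least $\|X_i-D_*\lambda_i'\|_W$. Then

$$
0\le a_i\le\rho_i+2\tau_i\le\rho_i+\varepsilon w_i/4\le2\hat w_i .
$$

**One round.** Suppose that $(D_*,z_*)\in C_t$ and that $D_t$ fails (10). Call $i$ *violated* if

$$
\|X_i-D_t\lambda_i\|_W>\rho_i+\varepsilon w_i/2 .
$$

By (11) and (12), the left side is always at most $\rho_i+2rw_i$. Thus

$$
F_*+\varepsilon w<F(D_t)\le F_*+\frac{\varepsilon w}2+2r\sum_{i\text{ violated}}w_i .
$$

By (13), the algorithm draws a violated index with probability at least $\varepsilon/(24r^2)$. Call the round *successful* if it draws $(i,\lambda_i',a_i)$ with $i$ violated. Given the past, this has probability at least $\alpha$.

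A successful round keeps $(D_*,z_*)$ feasible, by the choice of $a_i$. By (13) and (14),

$$
\|X_i-D_t\lambda_i'\|_W>\rho_i+\tfrac38\varepsilon w_i,\qquad\|X_i-D_{t+1}\lambda_i'\|_W\le\rho_i+\tfrac14\varepsilon w_i .
$$

Together with (12) and (14), this yields

$$
\frac{\varepsilon w_i}8\le\|(D_t-D_{t+1})\lambda_i'\|_W\le2w_i\sum_l\|z_{t,l}-z_{t+1,l}\|_1 .
$$

By Cauchy–Schwarz, $\sum_l\|z_{t,l}-z_{t+1,l}\|_1^2\ge\varepsilon^2/(256r)=\mu$.

**Conclusion.** By Lemma D.1 with $K=k\le r$, a trial cannot consist of $T'$ successful rounds. With probability at least $\alpha^{T'}$, every round of a trial is successful until (10) is reached, and on this event (10) must be reached. All trials therefore fail with probability at most $e^{-2}<1/3$.

There are $(rN\Delta/\delta)^{O(r^2)}$ lists, and $\alpha^{-T'}=|\Omega|^{O(r^3\varepsilon^{-2}\log(r/\varepsilon))}$. Steps 1 and 2, and each trial, take time polynomial in $|G|$, $T'$ and the input length. This gives the stated bound. ∎

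### C.2. The lower bound

Given $x_1,\dots,x_N\in\{0,1\}^k$, it is NP-hard to compute

$$
H:=\min_{c,c'\in\{0,1\}^k}\sum_i\min\{\|x_i-c\|_1,\|x_i-c'\|_1\}.
$$

This is the hypercube 2-segmentation problem (Feige, 2014).

Let $K:=8N^2k^2$, and divide the grid $[2Kk]$ into consecutive intervals $J_1,\dots,J_k$ of $2K$ points each. Label the left half of each interval $0$ and its right half $1$. Encode $x\in\{0,1\}^k$ by the distribution that puts mass $1/k$, for each $a$, on the one of the two middle points of $J_a$ with label $x[a]$. Let $X_i$ encode $x_i$. Encoding optimal $c,c'$ as the two atoms shows that $\mathrm{OPT}\le H/k\le N$.

Conversely, take an optimal solution, with reconstructions $Y_i$. They lie on a segment, so we may assume that each atom $D_b$, $b=1,2$, equals some $Y_i$. Moving mass of $X_i$ out of $J_a$ costs at least $K$ per unit. Hence $D_b(J_a)\ge1/k-N/K$ for all $a,b$.

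Let $O_i$ be the union over $a$ of the half of $J_a$ whose label differs from $x_i[a]$. It misses the support of $X_i$, so

$$
W_0(X_i,Y_i)\ge Y_i(O_i)\ge\min_bD_b(O_i).
$$

Assign each $i$ to a minimizing atom. Let $H_{ab}$ count the less frequent value of $x_i[a]$ among the indices assigned to $b$. Then $\sum_{a,b}H_{ab}\ge H$, and

$$
\mathrm{OPT}\ge\sum_{a,b}D_b(J_a)H_{ab}\ge\Big(\frac1k-\frac NK\Big)H\ge\frac{H-1/8}{k}.
$$

Take $\varepsilon=1/(8Nk)$ and $\delta=1/(8k)$. Then $k$ times the value of any solution meeting the guarantee lies in $[H-1/8,\,H+1/4]$, which determines the integer $H$. ∎

## D. Auxiliary lemmas

**Lemma D.1** (Number of proximal steps). *Let $q\ge3$, $p=1+1/\ln q$ and $0<\mu\le1$. Let $z_1,\dots,z_K$ be affine maps into spaces of dimension at most $q$, and let $\psi:=\sum_l\|z_l\|_p^2$. Let $C_0\supseteq\dots\supseteq C_L$ be convex sets containing a point $x_*$ with $\|z_l(x_*)\|_1\le1$ for all $l$. Suppose that each $x_t$ is a $\zeta$-minimizer of $\psi$ over $C_t$, where $\zeta=\mu/(60\ln q)$, and that*

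$$
\sum_l\|z_l(x_t)-z_l(x_{t+1})\|_1^2\ge\mu\qquad(0\le t<L).
$$

*Then $L\le60K\mu^{-1}\ln q$.*

*Proof.* For $1<p\le2$, the uniform convexity inequality of Ball et al. (1994) states that

$$
\Big\|\frac{a+b}2\Big\|_p^2+\frac{p-1}4\|a-b\|_p^2\le\frac{\|a\|_p^2+\|b\|_p^2}2 .
$$

Hölder's inequality gives $\|\cdot\|_1\le e\|\cdot\|_p$ in dimension at most $q$. The midpoint of $x_t$ and $x_{t+1}$ lies in $C_t$, so

$$
\psi(x_t)-\zeta\le\frac{\psi(x_t)+\psi(x_{t+1})}2-\frac\mu{4e^2\ln q}.
$$

Since $2e^2<15$, it follows that $\psi(x_{t+1})-\psi(x_t)\ge\mu/(30\ln q)$. Finally, $\psi(x_0)\ge0$ and $\psi(x_L)\le\psi(x_*)+\zeta\le2K$. ∎

**Lemma D.2** (Random partitions; Bartal, 1996). *Given a metric $M$ on $I\ge2$ points and $t>0$, one can sample in polynomial time a partition into cells of diameter at most $t$ that separates any two points $a,a'$ with probability at most $O(\log I)\,M(a,a')/t$.*

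**Lemma D.3** (Games with equality tests). *There is a constant $\varepsilon_0>0$ with the following property. From a 3SAT formula of size $\nu$ one can construct, in time $2^{\widetilde O(\sqrt\nu)}$, sets $\mathcal Q,\mathcal Q',\Gamma,\Gamma'$ and maps*

$$
h_{ab}:\Gamma\to\{0,1\}^k,\qquad h'_{ab}:\Gamma'\to\{0,1\}^k\qquad(a\in\mathcal Q,\ b\in\mathcal Q'),
$$

*where $k=\widetilde O(\sqrt\nu)$. For independent uniform $a,b$, the value*

$$
\max_{x:\mathcal Q\to\Gamma,\ y:\mathcal Q'\to\Gamma'}\ \Pr\big[h_{ab}(x_a)=h'_{ab}(y_b)\big]
$$

*is $1$ if the formula is satisfiable, and at most $1-\varepsilon_0$ otherwise.*

*Proof.* We use the birthday-repeated clause/variable game of Aaronson et al. (2014, Theorem 6 and Section 3.1). It has the stated size, perfect completeness and a constant soundness gap. The first player assigns values within each of $\widetilde O(\sqrt\nu)$ random clauses. The second assigns values to $\widetilde O(\sqrt\nu)$ variables, chosen independently of the clauses. They win if the clauses are satisfied and the answers agree on shared variables.

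Restrict the first player to a satisfying assignment for each clause. This preserves completeness and cannot increase the value. Let $h_{ab}$ and $h'_{ab}$ list the two players' values at the incidences between the queried clauses and the queried variables, padded with zeros. The players then win exactly when these strings agree. ∎
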